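\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ida}{\mathfrak{a}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\hil}{\mathrm{hil}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\op}{\vartriangleleft}
\DeclareMathOperator{\wt}{wt}

\title{A trichotomy of labelled quivers\\ for deciding operator identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine over which finite labelled quivers one can decide whether an operator identity follows from finitely many others, and over which ones polynomial computations prove every true implication. Identities have rational coefficients, contain no adjoints, and come with a prescribed domain and codomain. They are interpreted by complex matrices, by bounded operators on Hilbert spaces, or by arbitrary linear maps. A computable criterion sorts the quivers into three types. For a fixed quiver of the first type, all three notions of consequence agree with ideal membership respecting the quiver and are decidable in polynomial time. For the second type, this remains true for bounded operators and linear maps, while matrices satisfy more implications, which are still decidable. For the third type, the problems for matrices, bounded operators, and linear maps are complete for $\Pi^0_1$, $\Pi^0_2$, and $\Sigma^0_1$, respectively.
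\end{abstract}

\section{Introduction}

Many theorems about matrices and linear operators say that some identities imply another one. Computer algebra proves such a theorem by writing the noncommutative polynomial of the claim as a two-sided combination of the polynomials of the assumptions. The search for this combination may run forever. Moreover, a combination may fail to exist although the theorem is true for the matrices or bounded operators one has in mind.

Raab, Regensburger, and Hossein Poor~\cite{RRH} record the domains and codomains of the basic operators in a labelled quiver $Q$. Chenavier, Hofstadler, Raab, and Regensburger~\cite{CHRR} develop rewriting and completion for this framework, with particular attention to quivers in which a label occurs on several edges. Their methods are sound, but need not terminate. This leaves two questions. Over which quivers can any algorithm decide whether a claim follows from given assumptions? Over which quivers does every implication that is true for matrices, or for bounded operators, have a proof by polynomial computation?

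In this paper, we answer both questions for every finite labelled quiver. We consider identities with rational coefficients and without adjoints, each with a prescribed domain and codomain, and we interpret them in complex vector spaces. In Section~\ref{sec:types}, we define three types of quivers by a decidable condition on the labels of paths. For a fixed quiver, Theorem~\ref{thm:main} then gives the following complexity of the implication problem. A star marks exactly the cases in which every true implication has a proof by polynomial computation.
\begin{center}
\begin{tabular}{l|lll}
 & linear maps & bounded operators & matrices\\ \hline
type I & polynomial time$^*$ & polynomial time$^*$ & polynomial time$^*$\\
type II & polynomial time$^*$ & polynomial time$^*$ & decidable\\
type III & $\Sigma^0_1$-complete$^*$ & $\Pi^0_2$-complete & $\Pi^0_1$-complete
\end{tabular}
\end{center}
Thus the boundary of decidability is the same for all three kinds of operators. For bounded operators, either polynomial computation proves every true implication, or no sound system of checkable proofs does. In~\cite{CHRR}, an identity is imposed for all domains and codomains for which it makes sense. With that convention, our positive results hold unchanged, and we prove the negative ones when labels are unique or every vertex lies on a cycle; see Proposition~\ref{prop:all}.

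The main tool is constructed in Section~\ref{sec:pumping}. For types I and II, the polynomials with a given domain and codomain form a finitely generated module over a commutative polynomial ring in three variables. The consequences of the assumptions need not form a submodule, but they form the sum of a submodule and a finitely generated module over two of the variables. From this, we derive a Nullstellensatz for bounded operators in Section~\ref{sec:bounded} and, by Artin approximation, a decision procedure for matrices in Section~\ref{sec:matrices}. The lower bounds are proved in Section~\ref{sec:hard}.

Noncommutative Gr\"obner bases were applied to identities from systems theory in~\cite{HSW}. Hofstadler, Raab, and Regensburger~\cite{HRR} characterize truth in all preadditive semicategories by ideal membership and obtain a semi-decision procedure. The stars in our first column are an elementary instance of the same principle. Nullstellens\"atze for square matrices are surveyed in~\cite{Volcic}, and completeness results in the arithmetical hierarchy for noncommutative polynomial optimization are proved in~\cite{MNY}.

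The closest earlier classification is due to Leamer~\cite{Leamer}, who determined the path algebras and admissible orders for which all finitely generated ideals have finite Gr\"obner bases. Path algebras correspond to quivers with unique labels, and for these we do not claim the mere decidability of ideal membership as new. An infinite Gr\"obner basis, however, does not imply undecidability, and a finite one does not by itself provide counterexamples made of matrices or bounded operators.

On the negative side, we build on simulations of Minsky machines surveyed by Sapir~\cite{Sapir}, who obtained classifications of a similar flavour for varieties of semigroups. The semigroups in~\cite[Sec.~3]{Sapir} already give undecidable ideal membership for a variant of the quiver below that has one middle edge for each state of a machine. For a classification, we have to manage with a single middle edge and with repeated labels. We also use arithmetic coding of machines as in~\cite{Minsky,Conway}, and a step counter to obtain finite counterexamples, in the spirit of~\cite{Gurevich} and~\cite[Sec.~5]{Sapir}.

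The following example accompanies us through the paper.

\begin{example}\label{ex:running}
Two linear systems connected in series have an input map $b$, state maps $y$ and $x$, a coupling $a$, and an output map $c$. They form the quiver $H$:
\begin{center}
\begin{tikzcd}[column sep=large]
v_0 & v_1 \arrow[l,"c"] \arrow[loop above,"x"] & v_2 \arrow[l,"a"] \arrow[loop above,"y"] & v_3 \arrow[l,"b"]
\end{tikzcd}
\end{center}
Consider the implication
\begin{equation}\label{eq:running}
xay=a,\quad ab=0\quad\Longrightarrow\quad ayb=0.
\end{equation}
It is true for matrices. Indeed, the first assumption gives $\ker ay\subseteq\ker a$, and the two kernels are equal because the rank of $ay$ is at most that of $a$. It is false for bounded operators: let $y$ be the forward shift on $\ell^2(\NN)$, let $x$ and $a$ be the backward shift, and let $b$ be the inclusion of $\ker a$. Hence no polynomial computation proves~\eqref{eq:running}.
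\end{example}

\section{Preliminaries}\label{sec:prelim}

In this section, we set up the decision problems, using the representations of~\cite{RRH,CHRR}, and translate them into statements about linear functionals.

Throughout, $Q$ is a finite quiver with vertex set $V$ whose edges are labelled by letters of a finite alphabet $X$. Labels may be repeated. The label of a path is written like a composition, with the last edge on the left. We denote by $L_{uv}$ the set of labels of paths \emph{from $v$ to $u$}, so that $1\in L_{vv}$ and $L_{ut}L_{tv}\subseteq L_{uv}$. Its spans in the free algebra over $\QQ$ and $\CC$ are $\QQ L_{uv}$ and $\CC L_{uv}$.

A \emph{representation} assigns a complex vector space $M_v$ to each vertex and a linear map to each edge. We always require it to be \emph{consistent}: paths with the same source, target, and label induce the same map. Every $p\in\CC L_{uv}$ then has a realization $\varphi_{uv}(p):M_v\to M_u$.

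An \emph{identity} is a polynomial $f\in\QQ L_{uv}$ together with the pair $(u,v)$. A representation \emph{satisfies} it if $\varphi_{uv}(f)=0$. As input to an algorithm, words are spelled out and coefficients are written in binary.

\begin{definition}
Let $F$ be a finite set of identities and $f\in\QQ L_{uv}$ an identity.
\begin{enumerate}
\item We write $F\models_\lin f$ if every representation satisfying $F$ satisfies $f$. Restricting to bounded operators between Hilbert spaces defines $F\models_\hil f$. Restricting to finite-dimensional spaces defines $F\models_\mat f$.
\item Let $I_{uv}(F)$ be the complex span of all $\alpha g\gamma$, where $g\in\QQ L_{u'v'}$ is an identity in $F$, $\alpha\in L_{uu'}$, and $\gamma\in L_{v'v}$. We write $F\vdash f$ if $f\in I_{uv}(F)$.
\end{enumerate}
\end{definition}

The relation $\vdash$ is what we mean by a proof by polynomial computation. Each of the relations $\vdash$, $\models_\lin$, $\models_\hil$, $\models_\mat$ implies the next.

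A \emph{coefficient} of a representation is a functional $p\mapsto\psi(\varphi_{uv}(p)m)$ on $\CC L_{uv}$, where $m\in M_v$ and $\psi$ is a functional on $M_u$, continuous in the Hilbert case. A functional $\lambda$ on $\CC L_{uv}$ is \emph{exponentially bounded} if $|\lambda(w)|\le C^{1+|w|}$ for some $C$ and all words $w$. It has \emph{finite rank} if, for every vertex $t$, the matrix $(\lambda(\alpha\gamma))_{\alpha\in L_{ut},\gamma\in L_{tv}}$ has finite rank. The next lemma adapts the usual realization of a series from its Hankel matrix~\cite{BR}.

\begin{lemma}\label{lem:functionals}
A functional $\lambda$ on $\CC L_{uv}$ is a coefficient of a representation satisfying $F$ if and only if it vanishes on $I_{uv}(F)$. In this case, the representation can be chosen finite-dimensional if and only if $\lambda$ has finite rank. It can be chosen to consist of bounded operators on Hilbert spaces if and only if $\lambda$ is exponentially bounded.
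\end{lemma}

\begin{proof}
The conditions are necessary, since the matrix at $t$ factors through $M_t$ and since there are only finitely many edges. Conversely, let $\lambda$ vanish on $I_{uv}(F)$ and put
\[
M_t=\CC L_{tv}\big/\{p\mid\lambda(\alpha p)=0\text{ for all }\alpha\in L_{ut}\}.
\]
Let each edge act by left multiplication with its label. This is a consistent representation satisfying $F$, and $\lambda$ is its coefficient for $m=1$ and the functional $\psi$ induced by $\lambda$. The dimension of $M_t$ is the rank of the matrix at $t$.

If $|\lambda(w)|\le C^{1+|w|}$, choose $R>0$ with $R^2>C^2|X|$. Let $\mathcal H_t$ be the Hilbert space with orthogonal basis $L_{tv}$ and $\|w\|=R^{|w|}$. Left multiplication with the label of an edge has norm at most $R$ and respects the subspaces $I_{tv}(F)$. The Hilbert spaces $\mathcal H_t/\overline{I_{tv}(F)}$ therefore form a representation satisfying $F$. Since $\sum_w|\lambda(w)|^2R^{-2|w|}<\infty$, the functional $\lambda$ is continuous on $\mathcal H_u$ and is again a coefficient.
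\end{proof}

We say that a functional is \emph{of class} $\lin$, $\hil$, or $\mat$ if it is arbitrary, exponentially bounded, or of finite rank, respectively. For each class $\kappa$, the lemma gives
\begin{equation}\label{eq:duality}
F\models_\kappa f\iff\text{$\lambda(f)=0$ for all $\lambda$ of class $\kappa$ vanishing on $I_{uv}(F)$.}
\end{equation}
In particular, $\models_\lin$ equals $\vdash$. Replacing Hilbert spaces by Banach spaces does not change $\models_\hil$, because their coefficients are exponentially bounded as well.

\begin{proposition}\label{prop:upper}
The relations $\models_\lin$, $\models_\hil$, and $\models_\mat$ belong to $\Sigma^0_1$, $\Pi^0_2$, and $\Pi^0_1$, respectively.
\end{proposition}

\begin{proof}
The rational elements of $I_{uv}(F)$ can be enumerated, which settles $\models_\lin$.

By scaling and taking real parts in~\eqref{eq:duality}, $F\not\models_\hil f$ holds if and only if, for some $C\in\NN$, there are reals $\lambda(w)$ with $|\lambda(w)|\le C^{1+|w|}$, $\lambda(f)=1$, and $\lambda(\alpha g\gamma)=0$ for all generators of $I_{uv}(F)$. For fixed $C$, compactness reduces this to the feasibility of all finite subsystems. These are rational linear programs, so $F\not\models_\hil f$ is a $\Sigma^0_2$ condition.

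Finally, consider matrices assigned to the edges, with all dimensions at most $d$. For vertices $t,t',t''$, take the span of the pairs of maps induced by equally labelled paths $t\to t'$ and $t\to t''$ of length at most $n$. This family of spaces increases with $n$ and is constant as soon as it agrees for two consecutive values of $n$. Hence consistency needs to be tested only on paths of length at most $2|V|^3d^2$. The existence of a counterexample with dimensions at most $d$ is therefore a first-order sentence over $\CC$, and such sentences are decidable.
\end{proof}

\section{Types of quivers}\label{sec:types}

In this section, we define the three types and state the classification.

A vertex is \emph{cyclic} if it lies on a nonempty closed path. We fix $\ell\ge1$ and, for every cyclic vertex $v$, a word $\beta_v\in L_{vv}$ of length $\ell$. This is possible, for instance, with $\ell=|V|!$. For the other vertices we put $\beta_v=1$. We call $p\in\CC L_{uv}$ \emph{transparent} if $\beta_up=p\beta_v$, and \emph{opaque} otherwise. We write $u\op v$ if $L_{uv}$ contains an opaque word.

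\begin{definition}\label{def:types}
In the following, the vertices need not be distinct.
\begin{enumerate}
\item $Q$ has \emph{type III} if there are $v_0\op v_1\op v_2\op v_3$ with $v_1$ and $v_2$ cyclic.
\item $Q$ has \emph{type II} if it does not have type III and there are $u\op t\op v$ such that $t$ and at least one of $u,v$ are cyclic.
\item Otherwise, $Q$ has \emph{type I}.
\end{enumerate}
\end{definition}

For a word $w$ of length at least $\ell$, the \emph{defect string} $\delta(w)\in\{0,1\}^{|w|-\ell}$ has a $1$ in position $i$ exactly when the letters $w_i$ and $w_{i+\ell}$ differ. For words $w,w',\beta$ with $|\beta|=\ell$ and for $j\ge1$, we have
\begin{equation}\label{eq:defect}
\delta(w\beta^jw')=\delta(w\beta)\,0^{(j-1)\ell}\,\delta(\beta w').
\end{equation}
If $u$ and $v$ are cyclic, then $w\in L_{uv}$ is opaque exactly when $\delta(\beta_uw\beta_v)$ contains a $1$. If only one of them is cyclic, all words are opaque, and if neither is, none are. So the opaque words form a regular language, and the type is computable.

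\begin{theorem}\label{thm:main}
Fix a finite labelled quiver $Q$, and regard $(F,f)$ as the input.
\begin{enumerate}
\item If $Q$ has type I, then $\vdash$, $\models_\lin$, $\models_\hil$, and $\models_\mat$ coincide and are decidable in polynomial time.
\item If $Q$ has type II, then $\vdash$, $\models_\lin$, and $\models_\hil$ coincide and are decidable in polynomial time. The relation $\models_\mat$ is strictly larger and is decidable.
\item If $Q$ has type III, then $\models_\lin$ is $\Sigma^0_1$-complete, $\models_\hil$ is $\Pi^0_2$-complete, and $\models_\mat$ is $\Pi^0_1$-complete under many-one reductions. There is a single $F$ for which this holds with only $f$ as input.
\end{enumerate}
\end{theorem}

The theorem is the combination of Theorems~\ref{thm:bounded}, \ref{thm:matrices}, and~\ref{thm:hard} below. Since its three conclusions exclude each other, the type does not depend on the choice of $\ell$ and the $\beta_v$.

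\begin{remark}
Suppose that labels are unique. A vertex $v$ on two different simple cycles satisfies $v\op v$. If there is no such vertex, then $u\op v$ means that $u$ is reachable from $v$, that they lie in different strongly connected components, and that one of them is cyclic. Hence $Q$ has type III exactly when two different simple cycles share a vertex, or some path enters a cycle from outside, proceeds to another cycle, and leaves that one.
\end{remark}

\begin{example}
The quiver $H$ of Example~\ref{ex:running} has type III. Deleting $c$ leaves a quiver of type II, on which~\eqref{eq:running} can still be stated. Deleting also $x$ leaves the quiver of a single linear system, which has type I. The quiver of differential and integral operators in the running example of~\cite{CHRR} has type III.
\end{example}

\section{Pumping operators}\label{sec:pumping}

In this section and the next two, $Q$ has type I or II, and we fix two vertices $u,v$. We describe $P=\CC L_{uv}$ and its subspace $I_{uv}(F)$ by commutative algebra.

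Write $\beta^*=\{1,\beta,\beta^2,\dots\}$. A \emph{pattern} is a set of polynomials of the form
\[
\beta_{t_0}^*\,p_1\,\beta_{t_1}^*\cdots p_k\,\beta_{t_k}^*,
\]
where $k\ge1$, $t_0=u$, $t_k=v$, $p_i\in\QQ L_{t_{i-1}t_i}$, and $t_1,\dots,t_{k-1}$ are cyclic. It is \emph{reduced} if $k=1$, or if $k=2$ and both $p_1$ and $p_2$ are opaque.

\begin{lemma}\label{lem:patterns}
For $g\in\QQ L_{u'v'}$, the set $L_{uu'}\,g\,L_{v'v}$ is a finite union of reduced patterns, computable from $g$ in polynomial time. The set $L_{uv}$ is a finite union of reduced patterns in which the $p_i$ are words.
\end{lemma}

\begin{proof}
If $t$ is cyclic, then $t\op t$ would give type III. So all words in $L_{tt}$ commute with $\beta_t$ and are powers of its primitive root. Taking a shortest word in each occurring residue class of lengths modulo $\ell$, we see that $L_{tt}$ is a finite union of sets $\beta_t^*w$.

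By repeatedly cutting a path at its last visit to the current vertex, we split it into at most $|V|$ closed paths joined by single edges. Hence $L_{uu'}\,g\,L_{v'v}$ is a finite union of patterns whose $p_i$ are fixed words, except that one of them is $g$ multiplied by fixed words.

Suppose that $k\ge2$ and $p_i$ is transparent. Then
\[
\beta_{t_{i-1}}^*p_i\beta_{t_i}^*=\beta_{t_{i-1}}^*p_i=p_i\beta_{t_i}^*,
\]
so we can delete an inner star and multiply the two adjacent polynomials. We repeat this until $k=1$ or all $p_i$ are opaque. An opaque polynomial contains an opaque word, so $k\ge3$ would give $t_0\op t_1\op t_2\op t_3$ with $t_1,t_2$ cyclic. Thus the resulting pattern is reduced. For the last assertion, take $g=1$ and $u'=v'=v$.
\end{proof}

A reduced pattern has at most three stars. Different patterns may overlap, because a word may label many paths. Nevertheless, the three exponents can be increased by operators defined on all of $P$.

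\begin{lemma}\label{lem:operators}
There are $D\in\NN$ and commuting linear maps $\xi,\eta,\zeta$ on $P$ with the following properties. Each of them sends a word to $0$ or to a word that is longer by $\ell$, computable in polynomial time. We have $\xi w=\beta_uw$ if $u$ is cyclic and $\xi=0$ otherwise, and $\zeta w=w\beta_v$ if $v$ is cyclic and $\zeta=0$ otherwise. Moreover:
\begin{enumerate}
\item There are words $e_1,\dots,e_r\in L_{uv}$ such that every word of $L_{uv}$ has the form $\xi^i\eta^j\zeta^ke_n$.
\item If $t$ is cyclic, $\alpha\in L_{ut}$, and $\gamma\in L_{tv}$, then there is $\theta\in\{\xi,\eta,\zeta\}$ with $\theta(\alpha\beta_t^j\gamma)=\alpha\beta_t^{j+1}\gamma$ for all $j>D$.
\item If $\theta\in\{\xi,\eta,\zeta\}$ and $\theta w\ne0$ for a word $w$, then there are a cyclic $t$, $\alpha\in L_{ut}$, and $\gamma\in L_{tv}$ with $\theta^jw=\alpha\beta_t^j\gamma$ for all $j\ge0$.
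\end{enumerate}
\end{lemma}

\begin{proof}
Let $\#$ be a new letter. Put $\hat\beta_t=\beta_t$ if $t$ is cyclic, and $\hat\beta_t=\#^\ell$ otherwise. For $w\in L_{tt'}$, put $\hat w=\hat\beta_tw\hat\beta_{t'}$ and $\hat\delta(w)=\delta(\hat w)$; the vertices will be clear from the context. If at least one of $t,t'$ is cyclic, then $w$ is opaque exactly when $\hat\delta(w)$ contains a $1$. By~\eqref{eq:defect}, passing from $w\in L_{uv}$ to $\beta_uw$ or $w\beta_v$ only adds zeros at an end of $\hat\delta(w)$. For cyclic $t$ and $j\ge1$, it also gives
\begin{equation}\label{eq:gap}
\hat\delta(\alpha\beta_t^j\gamma)=\hat\delta(\alpha)\,0^{(j-1)\ell}\,\hat\delta(\gamma).
\end{equation}

By Lemma~\ref{lem:patterns}, $L_{uv}$ is a finite union of sets $\beta_u^*w_0\beta_v^*$ and $\beta_u^*\alpha_0\beta_t^*\gamma_0\beta_v^*$ with $\alpha_0,\gamma_0$ opaque. Let $D$ exceed the lengths of all the strings $\hat\delta(w_0)$ and $\hat\delta(\alpha_0\beta_t\gamma_0)$. A \emph{gap} of $w\in L_{uv}$ is an occurrence of $10^n1$ in $\hat\delta(w)$ with $n\ge D$. By the choice of $D$ and~\eqref{eq:gap}, a word has at most one gap. A word with a gap has a factorization
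\[
w=\alpha\beta_t^j\gamma,\qquad t\text{ cyclic},\quad j\ge1,\quad\alpha\in L_{ut}\text{ and }\gamma\in L_{tv}\text{ opaque},
\]
in which the gap runs from the last $1$ of $\hat\delta(\alpha)$ to the first $1$ of $\hat\delta(\gamma)$. We call any such factorization \emph{adapted} and put $\eta w=\alpha\beta_t^{j+1}\gamma$. If $w$ has no gap, we put $\eta w=0$.

We check that $\eta w$ does not depend on the factorization. Let $\pi_i$ consist of the first $i+\ell$ letters of $\hat w$, followed by the letters of $\hat w$ from position $i+1$ on. The words $\pi_{i-1}$ and $\pi_i$ can differ only in position $i+\ell$, where they have the letters $\hat w_i$ and $\hat w_{i+\ell}$. Hence, if the two ones of the gap are in positions $i_1<i_2$, all $\pi_i$ with $i_1\le i<i_2$ are equal. For an adapted factorization, $i=|\alpha|+\ell$ lies in this range and $\pi_i=\hat\beta_u\alpha\beta_t^{j+1}\gamma\hat\beta_v$. This proves the independence and shows how to compute $\eta w$.

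The words $w$, $\beta_uw$, and $w\beta_v$ either all have a gap or all have none. An adapted factorization stays adapted if we increase $j$, replace $\alpha$ by $\beta_u\alpha$, or replace $\gamma$ by $\gamma\beta_v$. Therefore the three maps commute, and Point~3 holds for $\eta$. It is clear for $\xi$ and $\zeta$.

In Point~2, if $\alpha$ is transparent, then $u$ is cyclic and $\theta=\xi$ works. If $\gamma$ is transparent, then $\theta=\zeta$ works. Otherwise,~\eqref{eq:gap} shows that $\alpha\beta_t^j\gamma$ is an adapted factorization for $j>D$, and $\theta=\eta$ works. For Point~1, take the words $w_0$ and $\alpha_0\beta_t^j\gamma_0$ with $j\le D+1$.
\end{proof}

From now on, we regard $\xi,\eta,\zeta$ also as indeterminates and put
\[
A=\CC[\xi,\zeta],\qquad B=A[\eta].
\]
Then $P$ is a $B$-module generated by $e_1,\dots,e_r$. Let $W\subseteq B^r$ be the preimage of $I_{uv}(F)$ under the corresponding surjection $B^r\to P$. By trying all monomials of the appropriate degrees, we can lift a word to $B^r$ in polynomial time. We use the same symbol for the claim $f$ and for its lift, so that $F\vdash f$ means $f\in W$.

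\begin{proposition}\label{prop:nested}
From $F$, one can compute in polynomial time finitely many vectors $g_j,n_i\in B^r$ with rational coefficients such that
\[
W=J+N,\qquad\text{where}\quad J=\sum_jBg_j\quad\text{and}\quad N=\sum_iAn_i.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:patterns}, $I_{uv}(F)$ is spanned by finitely many reduced patterns. The span of $\beta_u^*p\beta_v^*$ is $Ap$. The span of $\beta_u^*p\beta_t^*q\beta_v^*$ is $\sum_{j\ge0}AG_j$, where $G_j=p\beta_t^jq$. Put
\[
G'_j=G_{j+2}-(\xi+\zeta)G_{j+1}+\xi\zeta G_j.
\]
Take a word $\alpha$ of $p$, a word $\gamma$ of $q$, and the map $\theta$ from Point~2 of Lemma~\ref{lem:operators}. For $j>D$, this pair contributes a fixed scalar multiple of $(\theta-\xi)(\theta-\zeta)(\alpha\beta_t^j\gamma)$ to $G'_j$. The contribution vanishes unless $\theta=\eta$. Hence $G'_{j+1}=\eta G'_j$ for $j>D$, and
\[
\sum_{j\ge0}AG_j=\sum_{j>D}AG'_j+\sum_{j\le D+2}AG_j=BG'_{D+1}+\sum_{j\le D+2}AG_j.
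\]
We lift all these generators to $B^r$. Finally, we add to the $g_j$ a finite set of rational generators of the kernel of $B^r\to P$, which does not depend on $F$.
\end{proof}

\begin{lemma}\label{lem:rank}
A functional $\lambda$ on $P$ has finite rank if and only if it vanishes on $\ida P$ for some ideal $\ida\subseteq B$ of finite codimension.
\end{lemma}

\begin{proof}
If $\lambda$ has finite rank, it is a coefficient of a finite-dimensional representation, by Lemma~\ref{lem:functionals}. Choose a univariate polynomial $h\ne0$ with $h(0)=0$ that annihilates all $\varphi_{tt}(\beta_t)$. By Point~3 of Lemma~\ref{lem:operators}, $h(\theta)w$ is either $0$ or of the form $\alpha h(\beta_t)\gamma$. So we can take $\ida=(h(\xi),h(\eta),h(\zeta))$.

Conversely, an ideal of finite codimension contains $h(\xi),h(\eta),h(\zeta)$ for some monic $h$. By Point~2, $\lambda(\alpha\beta_t^{D+1}h(\beta_t)\gamma)=0$ for all cyclic $t$, $\alpha\in L_{ut}$, and $\gamma\in L_{tv}$. For a vertex $t'$, cover $L_{ut'}$ by finitely many patterns. These equations express every row of the matrix at $t'$ by rows whose pattern exponents are at most $D+\deg h$. There are finitely many such rows.
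\end{proof}

\section{Bounded operators}\label{sec:bounded}

In this section, we decide membership in $W$ and separate any vector outside $W$ by an exponentially bounded functional.

We use two classical bounds for polynomials in $n$ variables over a field. If an ideal is generated in degree at most $d$, its reduced Gr\"obner basis for any monomial order has degree at most $2(d^2/2+d)^{2^{n-1}}$~\cite{Dube}. If a linear system with $m$ equations and polynomial entries of degree at most $d$ has a polynomial solution, it has one of degree at most $(2md)^{2^n}$~\cite{Hermann,Aschenbrenner}. We also use Krull's intersection theorem: if $M$ is a finitely generated module over a Noetherian ring and $\mathfrak b$ is an ideal, then $\bigcap_k\mathfrak b^kM$ is annihilated by an element of $1+\mathfrak b$. In particular, every nonzero element of $M$ lies outside $\mm^kM$ for some maximal ideal $\mm$ and some $k$.

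\begin{theorem}\label{thm:bounded}
Let $Q$ be a fixed quiver of type I or II. Then $F\models_\hil f$ if and only if $F\vdash f$, and this is decidable in polynomial time.
\end{theorem}

\begin{proof}
Let $d\ge2$ bound the degrees of $f$, the $g_j$, and the $n_i$. Treat the basis vectors of $B^r$ as $r$ further variables, and consider the ideal generated by the $g_j$ and all products of two such variables. Take its reduced Gr\"obner basis for a lexicographic order in which $\eta$ is largest. The elements that are linear in the new variables form a Gr\"obner basis $G$ of $J$. As $r$ is fixed, they have degree $d^{O(1)}$.

Let $E\subseteq B^r$ consist of the vectors of degree at most $d$ in $\eta$. It is a free $A$-module of rank $r(d+1)$ containing $f$ and $N$. Reduction by $G$ does not increase the degree in $\eta$. Hence $J\cap E$ is generated over $A$ by the vectors $\eta^kg$ with $g\in G$ that lie in $E$. Moreover, $W\cap E=N+(J\cap E)$.

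Thus $f\in W$ is equivalent to the solvability of a linear system over $A$ with $r(d+1)$ equations and entries of degree $d^{O(1)}$. If it is solvable, there are $a_i\in A$ of degree $d^{O(1)}$ with $f-\sum a_in_i\in J$. Applying the bound for linear systems again, now over $B$, we get
\[
f=\sum a_in_i+\sum b_jg_j
\]
with all cofactors of degree $d^{O(1)}$. Their coefficients are the unknowns of a rational linear system of polynomial size, so $\vdash$ is decidable in polynomial time.

Now let $f\notin W$. By Krull's theorem for $E/(W\cap E)$, there is a functional $\mu$ on $E$ with $\mu(f)\ne0$ that vanishes on $(W\cap E)+\mm^kE$ for some maximal ideal $\mm\subseteq A$ and some $k$. It factors through a finite-dimensional $A$-module, so its values on monomials grow at most exponentially with the degree.

Define a functional $\lambda$ on $B^r$ as follows. It vanishes on $J$. On a monomial that is irreducible by $G$, it agrees with $\mu$ if the monomial lies in $E$, and is $0$ otherwise. The normal form of $p\in E$ lies in $E$ and differs from $p$ by an element of $J\cap E$, so $\lambda(p)=\mu(p)$. Therefore $\lambda(W)=0$ and $\lambda(f)\ne0$.

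Choose positive integer weights for the variables and basis vectors such that the leading monomial of each $g\in G$ has larger weight than its other monomials. Choose $C\ge1$ such that $|\lambda(m)|\le C^{\wt(m)}$ for all irreducible monomials $m$, and such that $C$ bounds the sum of the absolute values of the coefficients of each monic $g\in G$. One reduction step and induction on the weight give $|\lambda(m)|\le C\cdot C^{\wt(m)-1}$ for reducible monomials as well. Every word $w\in L_{uv}$ is the image of a monomial of degree at most $|w|$. So $\lambda$ induces an exponentially bounded functional on $P$, and $F\not\models_\hil f$ by~\eqref{eq:duality}.
\end{proof}

\section{Matrices}\label{sec:matrices}

By Example~\ref{ex:running}, membership in $W$ does not capture all implications that are true for matrices. In this section, we replace it by a local condition at each point of the plane and show that this condition has certificates of uniformly bounded size. A point $o\in\CC^2$, with maximal ideal $\mm\subseteq A$, is \emph{good} if $f\in W+\mm^kB^r$ for all $k$.

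\begin{lemma}\label{lem:good}
We have $F\models_\mat f$ if and only if every point is good.
\end{lemma}

\begin{proof}
By~\eqref{eq:duality} and Lemma~\ref{lem:rank}, $F\models_\mat f$ means that $f\in W+\ida B^r$ for all ideals $\ida\subseteq B$ of finite codimension. Such an ideal contains a product of powers of distinct maximal ideals of $A$. If every point is good, the Chinese remainder theorem for the $A$-module $B^r/W$ thus gives $f\in W+\ida B^r$.

Conversely, let $f\notin W+\mm^kB^r$. The module $M=B^r/(J+\mm^kB^r)$ is finitely generated over $\CC[\eta]$, and the image $M_0$ of $N+\CC f$ in $M$ has finite dimension. Let $h\in\CC[\eta]$ be nonzero, annihilate the torsion of $M$, and have sufficiently large degree. Then $hM\cap M_0=0$, by the structure theorem for $\CC[\eta]$-modules. It follows that $f\notin W+\ida B^r$ for $\ida=(\mm^k,h)$.
\end{proof}

\begin{definition}
A \emph{witness} at $o\in\CC^2$ consists of indeterminates $z=(z_1,\dots,z_m)$, polynomials $q_1,\dots,q_m,a_i\in A[z]$ and $h,b_j\in B[z]$, and vectors $c_1,\dots,c_m\in B[z]^r$, such that
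\begin{equation}\label{eq:witness}
h\cdot\Bigl(f-\sum_ia_in_i\Bigr)=\sum_jb_jg_j+\sum_kq_kc_k
\end{equation}
and such that substituting $(\xi,\zeta)=o$ and $z=0$ makes all $q_k$ zero, makes the Jacobian $\det(\partial q/\partial z)$ nonzero, and turns $h$ into $1\in\CC[\eta]$. Its \emph{size} is the maximum of $m$ and the degrees of these data.
\end{definition}

We need Artin's approximation theorem~\cite[Thm.~1.10]{Artin} in the following form. If a finite system of polynomial equations over $A$ has a solution in the $\mm$-adic completion $\hat A$, then it has a solution in the henselization of $A_\mm$ that agrees with the given one modulo $\mm$.

\begin{lemma}\label{lem:witness}
A point is good if and only if it has a witness.
\end{lemma}

\begin{proof}
Given a witness, the formal implicit function theorem solves $q=0$ by series $z_1,\dots,z_m\in\mm\hat A$. We substitute them in~\eqref{eq:witness} and reduce modulo $\mm^k$. Then $h-1$ becomes nilpotent in $(A/\mm^k)[\eta]$, so $h$ becomes a unit. This gives $f\in N+J+\mm^kB^r$.

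Conversely, let the point be good. For each $k$, the tuples $(a_i)$ over $A/\mm^k$ with $f-\sum a_in_i\in J+\mm^kB^r$ form a nonempty affine space of finite dimension. These spaces form an inverse system. The images in each of them stabilize for reasons of dimension, so the inverse limit is nonempty. We obtain $a_i\in\hat A$ such that the class of $f-\sum a_in_i$ in
\[
M=\hat A[\eta]^r\Big/\sum_j\hat A[\eta]g_j
\]
lies in $\bigcap_k\mm^kM$. By Krull's theorem over $\hat A[\eta]$, there are $h\in1+\mm\hat A[\eta]$ and $b_j\in\hat A[\eta]$ with
\[
h\cdot\Bigl(f-\sum a_in_i\Bigr)=\sum b_jg_j.
\]
Comparing coefficients of $\eta$ yields a finite polynomial system over $A$. Its unknowns are the $a_i$ and the coefficients of $h$ and the $b_j$. By Artin's theorem, it has a solution in the henselization with $h\equiv1$ modulo $\mm$.

The henselization is the direct limit of the \'etale $A$-algebras with a chosen point above $o$, so the solution exists in one of them. Every \'etale $A$-algebra has a presentation $A[z_1,\dots,z_m]/(q_1,\dots,q_m)$ with invertible Jacobian~\cite[Tag 00U9]{Stacks}. We translate $z$ so that the chosen point is $z=0$, and lift the solution to polynomials. This is a witness.
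\end{proof}

\begin{theorem}\label{thm:matrices}
If $Q$ has type I or II, then $\models_\mat$ is decidable. If $Q$ has type I, then it coincides with $\vdash$.
\end{theorem}

\begin{proof}
Let $Z_n\subseteq\CC^2$ be the set of points with a witness of size at most $n$. Quantifying over the coefficients of the witness, we can compute a first-order formula with rational coefficients that defines $Z_n$. So it is decidable whether $Z_n=\CC^2$.

By Lemmas~\ref{lem:good} and~\ref{lem:witness}, $F\models_\mat f$ holds exactly when the increasing constructible sets $Z_n$ cover $\CC^2$. Since $\CC$ is uncountable, a decreasing sequence of nonempty constructible subsets of $\CC^2$ has nonempty intersection. Hence $F\models_\mat f$ holds exactly when $Z_n=\CC^2$ for some $n$. We search for such an $n$ and, in parallel, for a counterexample as in Proposition~\ref{prop:upper}. Exactly one of the two searches succeeds.

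Now let $Q$ have type I and let every point be good. If neither $u$ nor $v$ is cyclic, then $\xi$ and $\zeta$ act as zero on $P$, and goodness of the origin gives $f\in W$. Otherwise, Definition~\ref{def:types} excludes reduced patterns with $k=2$. Then $P$, and hence $B^r/W$, is finitely generated over $A$, and Krull's theorem gives $f\in W$.
\end{proof}

\begin{example}
For~\eqref{eq:running} on the quiver $H$ without $c$, the word $x^iay^jb$ can be identified with $\xi^i\eta^j$. With this simpler module structure, which needs no $\zeta$, we have $J=(1-\xi\eta)$, $N=\CC[\xi]$, and $f=\eta$. Near a point with $\xi\ne0$, we have $f\equiv\xi^{-1}\cdot1$ modulo $J$. At $\xi=0$, the polynomial $h=1-\xi\eta$ specializes to $1$ and satisfies $hf\in J$. These two local arguments prove the implication for matrices, although $f\notin J+N$.
\end{example}

\section{Lower bounds}\label{sec:hard}

In this section, we encode counter machines by recurrences, recurrences by bivariate polynomials, and bivariate polynomials by identities over an arbitrary quiver of type III.

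The three classes of functionals have analogues on $\CC[\xi]$ and $\CC[\xi,\eta]$. Every functional is of class $\lin$. It is of class $\hil$ if its values on monomials grow at most exponentially with the degree. It is of class $\mat$ if it vanishes on an ideal of finite codimension. A sequence $s:\NN\to\CC$ is identified with the functional $\xi^n\mapsto s(n)$.

Fix a standard numbering of programs. For $i=0,1$, let $Y_i$ be the set of programs that output $i$ on input $0$. These sets are effectively inseparable, so every recursively enumerable set that contains one of them and avoids the other is $\Sigma^0_1$-complete. The set $Y_\infty$ of programs that halt on infinitely many inputs is $\Pi^0_2$-complete. For both facts, see~\cite{Rogers}.

\begin{lemma}\label{lem:machine}
There are computable maps $e\mapsto k_e$ and $e\mapsto k'_e$ on $\NN$ and a finite system of equations of the form
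\begin{equation}\label{eq:recurrence}
s(m'n+k')=\omega\,s(mn+k)\quad\text{for all }n\in\NN,
\end{equation}
with integers $m,m'\ge1$, $k,k'\ge0$, and $\omega\in\{0,1,2\}$, such that:
\begin{enumerate}
\item If $e\in Y_0$, then every solution has $s(k_e)=0$.
\item If $e\in Y_1$, then some solution of class $\mat$ has $s(k_e)\ne0$.
\item We have $e\in Y_\infty$ if and only if every solution of class $\hil$ has $s(k'_e)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a deterministic counter machine~\cite{Minsky} with states $0,\dots,K-1$ that consists of two disjoint parts. The first part, started with counters $(e,0,\dots,0)$, halts in the state $q_i$ if $e\in Y_i$, for $i=0,1$. The second part has distinguished states $q_2$ and $q_3$. Started in $q_2$ with counters $(e,j,0,\dots,0)$, it searches for $j+1$ inputs on which $e$ halts, without visiting $q_3$. If it finds them, it visits $q_3$ exactly $4^j$ times and returns to $q_2$ with counters $(e,j+1,0,\dots,0)$.

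Let $\pi_1=2,\pi_2=3,\dots$ be the primes. We code a state $q$ with counters $(c_i)$ by the number $q+K\prod\pi_i^{c_i}$. An instruction that increments counter $i$ becomes the rule $q+Kn\mapsto q'+K\pi_in$. An instruction that decrements counter $i$ if possible, and branches otherwise, becomes the rules
\[
q+K\pi_in\mapsto q'+Kn,\qquad q+K(\pi_in+\rho)\mapsto q''+K(\pi_in+\rho)\quad(0<\rho<\pi_i).
\]
In the first part, we replace $K$ on each right-hand side by $K\pi$, where $\pi$ is a prime larger than those used for counters. This does not affect the simulation, and it ensures that $\lfloor k/K\rfloor$ never decreases along an orbit in that part.

The rules define a map $T$ on the numbers whose state, that is, whose residue modulo $K$, is not halting. We impose $s(Tk)=2s(k)$ if $k$ has state $q_3$, $s(Tk)=s(k)$ for the other nonhalting states, and $s(k)=0$ if $k$ has state $q_0$. These are finitely many equations~\eqref{eq:recurrence}. Let $k_e$ code the start of the first part on $e$, and put $k'_e=q_2+K2^e$.

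Point~1 follows by running the machine. For Point~2, let $k^*$ be the last number in the orbit of $k_e$. Only finitely many orbits reach $k^*$, since $\lfloor k/K\rfloor$ never decreases. The indicator function of their starting points is a solution. It has finite support and is therefore of class $\mat$.

If $e\in Y_\infty$, then every solution satisfies
\[
s(q_2+K2^e3^{j+1})=2^{1+4+\dots+4^j}s(k'_e)\quad\text{for all }j.
\]
For a solution of class $\hil$, this forces $s(k'_e)=0$. For the converse, let $\tau(k)\in\NN\cup\{\infty\}$ count the visits to $q_3$ in the orbit $k,Tk,\dots$. Put $s(k)=2^{-\tau(k)}$ in the second part, with $2^{-\infty}=0$, and $s(k)=0$ in the first. This is a solution bounded by $1$. If $e\notin Y_\infty$, then $\tau(k'_e)$ is finite, so $s(k'_e)\ne0$.
\end{proof}

Next, we consider subspaces of $\CC[\xi,\eta]$ of the form
\begin{equation}\label{eq:U}
U=p\,\CC[\xi,\eta]+\sum_ig_i\,\CC[\xi]+\sum_jh_j\,\CC[\eta],
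\end{equation}
given by finitely many polynomials $p,g_i,h_j\in\QQ[\xi,\eta]$.

\begin{lemma}\label{lem:bivariate}
For every finite system of equations~\eqref{eq:recurrence}, there are a subspace $U$ as in~\eqref{eq:U} and a nonzero $p_1\in\QQ[\xi,\eta]$ with the following property. For each class $\kappa$, the solutions of class $\kappa$ are exactly the sequences $n\mapsto\lambda(p_1\xi^n)$, where $\lambda$ is of class $\kappa$ and vanishes on $U$.
\end{lemma}

\begin{proof}
Let $S$ consist of $1$ and all numbers $m,m'$ in the system. Put
\[
p=\prod_{m\in S}(\eta-\xi^m),\qquad p_m=p/(\eta-\xi^m).
\]
As the $g_i$, take the polynomials $p_m-p_1$. As the $h_j$, take the polynomials $p_{m'}\xi^{k'}-\omega p_m\xi^k$, one for each equation.

Let $\lambda$ vanish on $U$ and put $s(n)=\lambda(p_1\xi^n)$. Since $p_m\eta\equiv p_m\xi^m$ modulo $p$, the $g_i$ give
\begin{equation}\label{eq:ports}
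\lambda(p_m\xi^k\eta^n)=s(mn+k)\qquad(m\in S,\ k,n\in\NN).
\end{equation}
The $h_j$ then show that $s$ is a solution. If $\lambda$ is of class $\kappa$, so is $s$.

Conversely, let $s$ be a solution. The polynomial $\Delta_m=p_m(\xi,\xi^m)$ is nonzero. Define a functional $\mu_m$ on $\CC[\xi]$ by $\mu_m(\Delta_m\xi^n)=s(n)$ and $\mu_m(\xi^i)=0$ for $i<\deg\Delta_m$, and put
\[
\lambda(g)=\sum_{m\in S}\mu_m\bigl(g(\xi,\xi^m)\bigr).
\]
Then $\lambda$ vanishes on the multiples of $p$. It satisfies~\eqref{eq:ports}, because $p_m(\xi,\xi^{m'})=0$ for $m'\ne m$. Hence it vanishes on $U$. The values $\mu_m(\xi^n)$ obey a linear recurrence with constant coefficients and right-hand side $s$. So if $s$ is of class $\hil$, then so are the $\mu_m$ and $\lambda$. If $s$ vanishes on a nonzero ideal $(h)$, then $\lambda$ vanishes on the kernel of the homomorphism $\CC[\xi,\eta]\to\prod_m\CC[\xi]/(h\Delta_m)$ given by $\eta\mapsto(\xi^m)_m$, so it is of class $\mat$.
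\end{proof}

Over the quiver $H$, the three summands of~\eqref{eq:U} correspond to identities that contain neither $b$ nor $c$, only $b$, and only $c$. The next lemma finds words that play the roles of the five edges of $H$, in such a way that the other paths of $Q$ create no unwanted consequences.

\begin{lemma}\label{lem:embedding}
Let $U$ be as in~\eqref{eq:U}, and let $v_1\op v_2\op v_3$ with $v_1,v_2$ cyclic. Assume that $v_0\op v_1$, or that $v_0=v_1$ and there are no $h_j$. Then there are words
\[
c\in L_{v_0v_1},\quad x\in L_{v_1v_1},\quad a\in L_{v_1v_2},\quad y\in L_{v_2v_2},\quad b\in L_{v_2v_3}
\]
with the following property. Define a linear map by $[\xi^i\eta^j]=x^iay^j$, and let $F$ consist of the identities
\[
[p]\in\QQ L_{v_1v_2},\qquad[g_i]b\in\QQ L_{v_1v_3},\qquad c[h_j]\in\QQ L_{v_0v_2}.
\]
For each class $\kappa$ and each $g\in\QQ[\xi,\eta]$, the identity $c[g]b\in\QQ L_{v_0v_3}$ satisfies $F\models_\kappa c[g]b$ if and only if every functional of class $\kappa$ that vanishes on $U$ vanishes at $g$.
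\end{lemma}

\begin{proof}
Write $\beta_i=\beta_{v_i}$. Choose opaque words $a_0\in L_{v_1v_2}$ and $b_0\in L_{v_2v_3}$. Choose $c_0\in L_{v_0v_1}$ opaque in the first case, and $c_0=1$ in the second. Put
\[
c=\beta_0c_0\beta_1,\qquad b=\beta_2b_0\beta_3,\qquad x=\beta_1^k,\qquad y=\beta_2^k,\qquad a=xa_0y,
\]
where $(k-1)\ell\ge|c|+|a_0|+|b|+\ell$.

If $\Lambda$ is a coefficient of a representation satisfying $F$, then $g\mapsto\Lambda(c[g]b)$ vanishes on $U$. This functional is of class $\hil$ if the operators are bounded. It is of class $\mat$ if the spaces have finite dimension, by the Cayley--Hamilton theorem for the realizations of $x$ and $y$. This proves the ``if'' part.

For the converse, we first show that $a$ occurs only once in $w=cx^iay^jb$. The string $\epsilon=\delta(\beta_1a_0\beta_2)$ contains a $1$, and $\delta(a)=0^{(k-1)\ell}\,\epsilon\,0^{(k-1)\ell}$. Apart from its first $|c|$ and last $|b|$ positions, $\delta(w)$ consists of one block $\epsilon$ surrounded by zeros. An occurrence of $a$ in $w$ gives an occurrence of $\delta(a)$ in $\delta(w)$. Its first $1$ has at least $(k-1)\ell$ positions on each side, so it lies in that block. It is preceded by at least $|\epsilon|$ zeros, so it is the first $1$ of the block. Thus the occurrence is the displayed one. In particular, the words $cx^iay^jb$ are pairwise distinct.

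Let $\lambda$ vanish on $U$. Put $\Lambda(cx^iay^jb)=\lambda(\xi^i\eta^j)$, and let $\Lambda$ be zero on all other words. Suppose that
\[
\alpha x^iay^j\gamma=cx^{i'}ay^{j'}b
\]
for some words $\alpha,\gamma$. By uniqueness of the occurrence, $\alpha x^i=cx^{i'}$ and $y^j\gamma=y^{j'}b$. Since $|c|<|x|$ and $|b|<|y|$, we get $\alpha=cx^m$ and $\gamma=y^nb$ with $m,n\ge0$. Hence, for every polynomial $q$,
\begin{equation}\label{eq:contexts}
\Lambda(\alpha[q]\gamma)=
\begin{cases}
\lambda(\xi^m\eta^nq)&\text{if $\alpha=cx^m$ and $\gamma=y^nb$,}\\
0&\text{if $(\alpha,\gamma)$ is not of this form.}
\end{cases}
\end{equation}
So $\Lambda$ vanishes on all two-sided multiples of $[p]$.

For a generator of $I_{v_0v_3}(F)$ coming from $c[h_j]$, we have $\alpha=\alpha'c$ with $\alpha'\in L_{v_0v_0}$. Suppose that $\alpha'c=cx^m$ with $m\ge1$. Then $\alpha'\ne1$, so $v_0$ is cyclic and $\delta(c)$ contains a $1$. But $c$ is then a suffix of $x$, whose defect string is zero. This contradiction shows that $m=0$, and~\eqref{eq:contexts} gives the value $\lambda(\eta^nh_j)=0$. The identities $[g_i]b$ are treated symmetrically. Thus $\Lambda$ vanishes on $I_{v_0v_3}(F)$, and $\Lambda(c[g]b)=\lambda(g)$.

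If $\lambda$ is of class $\hil$, so is $\Lambda$. If $\lambda$ is of class $\mat$, then $\lambda(\xi^i\eta^j)$ is a finite sum of products $s(i)s'(j)$ of linearly recurrent sequences. As a formal series, $\Lambda$ is the corresponding sum of the products
\[
c\Bigl(\sum_is(i)x^i\Bigr)a\Bigl(\sum_js'(j)y^j\Bigr)b.
\]
It is therefore a rational series, and its Hankel matrix has finite rank~\cite[Ch.~2]{BR}. We conclude by~\eqref{eq:duality}.
\end{proof}

\begin{theorem}\label{thm:hard}
If $Q$ has type II, then $\models_\mat$ differs from $\vdash$. If $Q$ has type III, there is a finite $F$ such that $\{f\mid F\models_\kappa f\}$ is $\Sigma^0_1$-complete for $\kappa=\lin$, $\Pi^0_2$-complete for $\kappa=\hil$, and $\Pi^0_1$-complete for $\kappa=\mat$.
\end{theorem}

\begin{proof}
By~\eqref{eq:duality}, the three relations are preserved when all edges and words are reversed. In type II, we may thus assume $v_1\op v_2\op v_3$ with $v_1,v_2$ cyclic. We apply Lemma~\ref{lem:embedding} with $v_0=v_1$, $U=(1-\xi\eta)\CC[\xi,\eta]+\CC[\xi]$, and $g=\eta$. We have $\eta\notin U$, since $\xi^{-1}$ is not a polynomial. In a finite-dimensional algebra, however, the inverse of an element is a polynomial in that element. So every functional of class $\mat$ that vanishes on $U$ vanishes at $\eta$.

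In type III, we apply Lemmas~\ref{lem:bivariate} and~\ref{lem:embedding} to the system of Lemma~\ref{lem:machine}. We obtain one set $F$ and identities $f_n=c[p_1\xi^n]b$ such that $F\models_\kappa f_n$ holds exactly when all solutions of class $\kappa$ vanish at $n$. The set $\{e\mid F\models_\lin f_{k_e}\}$ contains $Y_0$ and avoids $Y_1$. The set $\{e\mid F\not\models_\mat f_{k_e}\}$ contains $Y_1$ and avoids $Y_0$. Both are recursively enumerable by Proposition~\ref{prop:upper}, hence $\Sigma^0_1$-complete. Finally, $\{e\mid F\models_\hil f_{k'_e}\}=Y_\infty$. The matching upper bounds are given by Proposition~\ref{prop:upper}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end the section with the convention of~\cite{CHRR}, where the input consists of polynomials without prescribed vertices. There, all realizations of the assumptions are zero, and one asks whether all realizations of the claim are zero.

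\begin{proposition}\label{prop:all}
With the convention of all realizations, the assertions of Theorem~\ref{thm:main} that relations coincide or are decidable remain true, with the same time bounds. The whole theorem remains true if the labels of $Q$ are unique, or if every vertex of $Q$ is cyclic.
\end{proposition}

\begin{proof}
Let $\bar F$ contain each assumption $g$ once for every pair $(u,v)$ with $g\in\QQ L_{uv}$. The new question is the conjunction of the questions $\bar F\models_\kappa f$ over all pairs $(u,v)$ with $f\in\QQ L_{uv}$, and we read $\vdash$ in the same way. This proves the first assertion and preserves the upper bounds. If labels are unique, a nonempty word lies in at most one set $L_{uv}$, so the two conventions agree on the instances of Theorem~\ref{thm:hard}.

Now let all vertices be cyclic. Passing to a common power, we choose the $\beta_t$ so that each relation $R_t=\{(u,v)\mid\beta_t\in L_{uv}\}$ is idempotent under composition. We show that Lemma~\ref{lem:embedding} holds with the new convention for $g\ne0$.

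The string $\delta(b)$ now contains a $1$, and so does $\delta(c)$ if there are any $h_j$. The argument after~\eqref{eq:contexts} therefore works with arbitrary words as cofactors. So $\Lambda$ vanishes on $I_{v_0v_3}(\bar F)$, which gives the ``only if'' part.

For the ``if'' part, let some word $cx^iay^jb$ lie in $L_{uv}$. If $R$ is an idempotent relation on a finite set and $(t,t')\in R$, then a long $R$-chain from $t$ to $t'$ repeats an element $t''$, and $(t,t''),(t'',t''),(t'',t')\in R$. Applying this to the powers of $\beta_1$ and $\beta_2$ on either side of $a_0$, we find vertices $t_1,t_2$ with
\[
c\in L_{ut_1},\quad x\in L_{t_1t_1},\quad a\in L_{t_1t_2},\quad y\in L_{t_2t_2},\quad b\in L_{t_2v}.
\]
The set $\bar F$ contains the assumptions at these vertices, so the proof of the ``if'' part applies to $(u,v)$.
\end{proof}

\section{Summary and discussion}

Theorem~\ref{thm:main} shows that several properties one may wish for when proving operator identities are in fact the same property of the quiver.

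\begin{corollary}
For a finite labelled quiver $Q$ and identities with prescribed domains and codomains, the following are equivalent.
\begin{enumerate}
\item $Q$ does not have type III.
\item At least one of $\models_\lin$, $\models_\hil$, $\models_\mat$ is decidable.
\item All three are decidable, the first two in polynomial time.
\item Every implication that is true for bounded operators on Hilbert spaces has a proof by polynomial computation.
\item The implications that are true for bounded operators are recursively enumerable.
\item The implications that are true for matrices are recursively enumerable.
\end{enumerate}
\end{corollary}

For unique labels and a nonconstant claim, $\bar F\vdash f$ says precisely that $f$ is a $Q$-consequence of $F$ in the sense of~\cite{CHRR}. In this setting, being a $Q$-consequence over $\QQ$ is thus decidable in polynomial time for types I and II, and undecidable for type III.

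Lemmas~\ref{lem:machine} and~\ref{lem:bivariate} also have a purely commutative consequence: membership in one fixed subspace~\eqref{eq:U} of the bivariate polynomial ring is undecidable. In contrast, the separated polynomials $g(\xi)-h(\eta)$ in a bivariate ideal can be computed~\cite{BKP}.

Some questions remain. The procedure for matrices in type II comes without a time bound, and we do not know whether polynomial time is possible. With the convention of all realizations, we have not classified the quivers that have both repeated labels and a vertex on no cycle. There, an identity cannot always be confined to one pair of vertices, so the problem may be easier than the type indicates. Finally, requiring some edges to be adjoints of others brings in positivity, which our arguments do not address.

\end{document}
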